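\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{When equal treatment of equals implies anonymity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the relationship between anonymity and equal treatment of equals for additive rules. We allow for any finite set of three or more agents, any domain of problems that can be added and relabeled, and any finite-dimensional space of outcomes, provided that the aggregate outcome does not depend on names (as when a given amount is shared). An additive rule treats interchangeable agents equally if and only if it is an anonymous rule plus explicit terms, in which names act on cyclic patterns of the problem. For additive sharing rules, the two axioms are thus equivalent exactly on the domains without such patterns. When problems are lists of numbers, this becomes a combinatorial test. Cooperative games pass it. Broadcasting problems fail it, and so do games with externalities and network games with four or more agents. On every domain, an additive rule is anonymous if and only if it treats equally both interchangeable pairs and cyclically symmetric triples of agents.
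\end{abstract}

\newpage

\section{Introduction}

Most characterizations of allocation rules include a requirement of impartiality, which usually takes one of two forms. \textit{Anonymity} compares problems: if the agents are renamed, the outcome is renamed accordingly. \textit{Equal treatment of equals} looks at one problem at a time: two agents who are interchangeable in it receive the same. The second requirement is weaker and harder to object to, but it is the first one that makes names irrelevant. The two are often used as substitutes, especially in the presence of \textit{additivity}. The value of Shapley (1953), for instance, is characterized with either of them.

Berganti\~nos and Moreno-Ternero (2023b) compare impartiality axioms in the \textit{broadcasting problem} of Berganti\~nos and Moreno-Ternero (2020), where the revenue of a sports league is shared on the basis of the audiences of its games. They observe that exchanging one such axiom for another, which is harmless in many models, changes the results in theirs. Of their three versions of equal treatment, we work with the weakest, which they call \textit{weak equal treatment of equals}. It is the one implied by anonymity, and it makes sense in any model. In broadcasting problems it admits additive rules that depend on names (Berganti\~nos and Moreno-Ternero, 2022b). Those rules disappear when teams without audience must get nothing (Berganti\~nos and Moreno-Ternero, 2022a). In cooperative games they never appear: a linear and efficient value that treats equals equally is anonymous (Malawski, 2020).

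These results are specific to their models. They do not say which feature of a model separates the two axioms, what the rules in between look like, or what excludes such rules in general. We answer the three questions for additive rules. We assume only that there are at least three agents, that problems can be added and relabeled, that outcomes lie in a finite-dimensional vector space, and that the aggregate outcome does not depend on names.

Our main result (Theorem \ref{main}) characterizes all the additive rules that treat equals equally. Each is the sum of an anonymous rule and terms of two explicit kinds. In the simplest of these terms, the problem is summarized by a circulation among the agents, each name carries a fixed number (a \textit{handicap}), and each agent is paid the handicaps of the others, weighted by the net flow towards them. No net flow runs between equals, so they are paid the same. For rules that share an amount of money, we obtain a formula whose ingredients are unique (Theorem \ref{sharing}).

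It follows that the two axioms are equivalent for additive sharing rules if and only if the domain admits no \textit{cyclic index}, that is, no nonzero additive and anonymous summary of problems by circulations or their higher-order analogues. In that case they are equivalent for every space of outcomes (Theorem \ref{dichotomy}). If a problem is a list of numbers attached to items, such as coalitions, games of a league or networks, the condition says that no item gives an orientation to a set of three or more agents (Theorem \ref{lists}). A coalition never does, because two out of any three agents are on the same side of it. A game in a league does, because it distinguishes a host, a visitor and a bystander. The gap is not small. In a league of any size, there is a non-negative additive rule that treats equals equally and under which a change of names shifts more than half of the revenue.

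One further axiom closes the gap on every domain: three agents should be treated equally when the problem is invariant under rotating them (Theorem \ref{triangles}). Our results also apply to sharing rules that are not additive, if equal treatment is required in expectation (Corollary \ref{exante}).

Our methods are related to those of several papers. Representations of the symmetric group are used to study anonymous or neutral rules by Kleinberg and Weiss (1985) and Hern\'andez-Lamoneda et al.\ (2007) in cooperative games, by Daugherty et al.\ (2009) in voting, and by Fried (2026) in multichoice games. We borrow the word \textit{chiral} from the last paper. These authors study maps that commute with permutations, to which Schur's lemma applies directly. Our maps need not commute with permutations, and a substitute for that lemma (Lemma \ref{irreducible}) is the core of the paper. Its proof uses a known bound on Kronecker coefficients in terms of point sets (e.g., Ikenmeyer et al., 2017), and it is in the spirit of the study of extreme Casimir eigenvalues by Kostant (1965). The cyclic part of a matrix of pairwise data is familiar from voting theory (Zwicker, 1991).

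Section 2 presents the model, the rules and the axioms. Section 3 characterizes the additive rules that treat equals equally. Section 4 determines when they are anonymous. Section 5 concludes.

\section{The model}

Let $N=\{1,\dots,n\}$, with $n\geq3$, be the set of agents, and let $\Pi$ be the group of its permutations. A \textbf{domain} is a nonempty set $\PP$ of problems, with an associative and commutative addition and an action of $\Pi$ such that $\sigma(P+Q)=\sigma P+\sigma Q$. In the problem $\sigma P$, agent $\sigma(i)$ takes the place that $i$ has in $P$.

Many domains have the following form. Let $\Omega$ be a nonempty set of \textit{items} on which $\Pi$ acts, and let $K$ be $\ZZ_+$, $\RR_+$ or $\RR$. The \textbf{list domain} consists of the maps $P:\Omega\to K$ with finite support, with $(\sigma P)(\sigma\omega)=P(\omega)$. We write $\one^\omega$ for the problem with value $1$ at $\omega$ and $0$ elsewhere. In cooperative games, items are nonempty coalitions and $K=\RR$. In broadcasting problems, items are ordered pairs of distinct teams and $K=\ZZ_+$. A problem is then a matrix $A$ with zero diagonal, where $a_{ij}$ is the number of viewers of the game that $i$ hosts against $j$. We write $\|A\|$ for the sum of its entries.

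A \textit{representation} is a finite-dimensional real vector space with a linear action of $\Pi$. An \textbf{outcome space} is any representation $W$. The leading case is $W=\RR^N$, with $(\sigma u)_{\sigma(i)}=u_i$. Outcomes may also be matrices of bilateral transfers, or weights on rankings or matchings. The \textit{aggregate} of $u\in W$ is $\overline{u}=\frac1{n!}\sum_{\sigma\in\Pi}\sigma u$.

\subsection{Rules}

A \textbf{rule} is a map $R:\PP\to W$ such that $\overline{R(\sigma P)}=\overline{R(P)}$ for all $P$ and $\sigma$.\footnote{Equal treatment of equals does not restrict the aggregate, which is fixed by every permutation. Without this condition, Theorem \ref{main} holds after adding an arbitrary additive map into the outcomes fixed by $\Pi$.} An \textit{endowment} is a map $E:\PP\to\RR$ with $E(P+Q)=E(P)+E(Q)$ and $E(\sigma P)=E(P)$. Given $E$, a \textbf{sharing rule} is a map $R:\PP\to\RR^N$ with $\sum_iR_i(P)=E(P)$. Every sharing rule is a rule. The \textit{uniform rule} $U$ gives $E(P)/n$ to each agent. In broadcasting problems, $E(A)=\|A\|$, and the \textit{equal-split rule} $ES$ gives each team half of the audience of its games.

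For $k\geq1$, a \textbf{circulation of order $k$} is a function $f:N^k\to\RR$ that changes sign when two arguments are exchanged and satisfies $\sum_{i\in N}f(i,J)=0$ for each $J\in N^{k-1}$. These functions form a representation $\C_k$, with $(\sigma f)(\sigma I)=f(I)$ and inner product $\langle f,g\rangle=\sum_If(I)g(I)$. We set $\C_0=\RR$ and note that $\C_n=\{0\}$. Thus $\C_1$ consists of the zero-sum payoff vectors, and $\C_2$ of the flows that are balanced at each agent. For $1\leq l\leq k$, $f\in\C_k$ and $w\in\C_{k-l}$, we define $f\cdot w\in\C_l$ by
\[
(f\cdot w)(I)=\sum_{J\in N^{k-l}}f(I,J)\,w(J).
\]

An \textbf{index of order $k$} is a map $F:\PP\to\C_k$ such that $F(P+Q)=F(P)+F(Q)$ and $F(\sigma P)=\sigma F(P)$. It is \textbf{cyclic} if $k\geq2$ and $F$ is not identically zero.

Names will enter our rules through two kinds of terms. The first combines an index, which ignores names, with a fixed circulation, which ignores the problem.

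\medskip\noindent\textbf{Handicap terms.} For $1\leq l<k\leq n-1$, an index $F$ of order $k$, a \textit{handicap} $w\in\C_{k-l}$, and a linear map $G:\C_l\to W$ that commutes with $\Pi$,
\[
P\mapsto G\bigl(F(P)\cdot w\bigr).
\]

The second vanishes whenever two agents are interchangeable.

\medskip\noindent\textbf{Parity terms.} For an additive map $\varphi:\PP\to\RR$ with $\varphi(\sigma P)=\sgn(\sigma)\varphi(P)$, and an outcome $u$ with $\overline u=0$,
\[
P\mapsto\varphi(P)\,u.
\]

Both kinds of terms have zero aggregate.

\begin{example}\label{league}
In broadcasting problems, let $b_i=\sum_j(a_{ij}-a_{ji})$. Then
\[
F^*(A)(i,j)=n(a_{ij}-a_{ji})+b_j-b_i
\]
defines a cyclic index of order $2$. Let $n=3$, $w=(0,\frac16,-\frac16)$ and $R=U+F^*\cdot w$. Let $A$ have $a_{12}=a_{23}=a_{31}=300$ and $a_{21}=a_{32}=a_{13}=100$, and let $\tau$ exchange teams $2$ and $3$. The allocations are:
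\[
\begin{tabular}{cccc}
& Team 1 & Team 2 & Team 3\\
$U(A)=ES(A)$ & 400 & 400 & 400\\
$R(A)$ & 600 & 300 & 300\\
$R(\tau A)$ & 200 & 500 & 500
\end{tabular}
\]
Team $1$ loses two thirds of its revenue when its rivals exchange names.
\end{example}

\subsection{Axioms}

The first axiom allows a problem to be solved in parts.

\medskip\noindent\textbf{Additivity} $(AD)$: For all $P,Q\in\PP$, $R(P+Q)=R(P)+R(Q)$.

\medskip We impose neither continuity nor homogeneity. The next two axioms are the ones we compare.

\medskip\noindent\textbf{Anonymity} $(AN)$: For each $P\in\PP$ and each $\sigma\in\Pi$, $R(\sigma P)=\sigma R(P)$.

\medskip\noindent\textbf{Equal treatment of equals} $(ETE)$: For each $P\in\PP$ and each transposition $\tau$ with $\tau P=P$, $\tau R(P)=R(P)$.

\medskip For a sharing rule and $\tau=(i\,j)$, the last equality reads $R_i(P)=R_j(P)$. In cooperative games, $ETE$ is the usual equal treatment property. In broadcasting problems, it is weak equal treatment of equals.

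The last axiom concerns three agents who stand in a cycle, as the teams in Example \ref{league} do.

\medskip\noindent\textbf{Equal treatment in triangles} $(ETT)$: For each $P\in\PP$ and each cycle $\rho$ of length three with $\rho P=P$, $\rho R(P)=R(P)$.

\medskip Clearly, $AN$ implies both $ETE$ and $ETT$.

\section{Characterizations of the rules that treat equals equally}

Our main result holds for every domain and every outcome space.

\begin{theorem}\label{main}
A rule satisfies additivity and equal treatment of equals if and only if it is the sum of an additive and anonymous rule, finitely many handicap terms, and finitely many parity terms.
\end{theorem}

We first outline the argument. Additivity turns the rule into a linear map between representations, which we split into blocks between irreducible ones. For each block, $ETE$ is the vanishing of a quadratic form whose eigenvalues can be computed. An eigenvalue is zero only if a certain set of $n$ lattice points is extremal, and the extremal sets can be listed.

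We use the following standard facts (e.g., Fulton and Harris, 1991, Lectures 3 and 4; Sagan, 2001, Chapter 2). The rows of a partition $\lambda=(\lambda_0\geq\lambda_1\geq\cdots)$ of $n$ are numbered from zero, and $\lambda'$ is the conjugate partition.

\begin{itemize}
\item[(F1)] Each representation has an invariant inner product and is a direct sum of irreducible ones. The irreducible representations $S^\lambda$ are indexed by the partitions of $n$. A linear map $S^\lambda\to S^\nu$ that commutes with $\Pi$ is zero if $\lambda\neq\nu$, and scalar if $\lambda=\nu$. Moreover, $S^{(n)}$ is trivial and $S^{\lambda'}\cong S^\lambda\otimes\sgn$.
\item[(F2)] $S^\lambda$ is contained in the permutation representation $M^\lambda$, whose basis consists of the maps $N\to\ZZ_+$ that take each value $a$ exactly $\lambda_a$ times.
\item[(F3)] The sum of all transpositions acts on $S^\lambda$ as the scalar
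\[
c(\lambda)=\sum_{a\geq0}\left[\binom{\lambda_a}{2}-a\lambda_a\right],\qquad\text{and}\qquad c(\lambda')=-c(\lambda).
\]
\item[(F4)] For $0\leq k\leq n-1$, $\C_k$ is the $k$-th exterior power of $\C_1$. It is irreducible, has dimension $\binom{n-1}{k}$, and corresponds to the \textit{hook} $(n-k,1,\dots,1)$, whose \textit{leg} is $k$. In particular, $\C_{n-1}$ is the sign representation.
\end{itemize}

A linear map between representations \textit{respects} a permutation $\sigma$ if it sends vectors fixed by $\sigma$ to vectors fixed by $\sigma$. It is \textit{fair} if it respects every transposition.

\begin{lemma}\label{linear}
Each additive rule can be written as $R=L\circ\Phi$, where $\Phi$ is an additive map from $\PP$ to a representation $V$ that commutes with $\Pi$, and $L:V\to W$ is linear. Moreover, $L$ is fair if $R$ satisfies $ETE$, and $L$ respects all cycles of length three if $R$ satisfies $ETT$.
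\end{lemma}

\begin{proof}
Let $\Pi$ act on the functions $v:\Pi\to W$ by $(\pi v)(\sigma)=v(\pi^{-1}\sigma)$, and let $\Phi(P)(\sigma)=R(\sigma^{-1}P)$. Then $\Phi$ is additive and $\Phi(\pi P)=\pi\Phi(P)$. Let $V$ be the span of $\Phi(\PP)$, and let $Lv$ be the value of $v$ at the identity. Then $R=L\circ\Phi$.

Suppose that $v=\sum_rt_r\Phi(P_r)$ is fixed by a transposition $\tau$. Then $v=\frac12\sum_rt_r\Phi(P_r+\tau P_r)$, so $Lv=\frac12\sum_rt_rR(P_r+\tau P_r)$. Each problem $P_r+\tau P_r$ is fixed by $\tau$. By $ETE$, so is $Lv$. For a cycle $\rho$ of length three, use $P_r+\rho P_r+\rho^2P_r$ instead.
\end{proof}

\begin{lemma}\label{contraction}
Let $1\leq l<k\leq n-1$. For each $w\in\C_{k-l}$, the map $f\mapsto f\cdot w$ from $\C_k$ to $\C_l$ is fair. It is zero only if $w=0$.
\end{lemma}

\begin{proof}
Let $f$ be fixed by $\tau=(i\,j)$. As $f$ is alternating, it vanishes on the tuples that contain both $i$ and $j$, and on those with a repeated entry. Let $I\in N^l$. If $I$ contains neither $i$ nor $j$, then $\tau I=I$. Otherwise, $f(I,J)=f(\tau I,J)=0$ whenever $J$ contains $i$ or $j$, and $f(\tau I,J)=f(\tau I,\tau J)=f(I,J)$ for all other $J$. In both cases, $(f\cdot w)(\tau I)=(f\cdot w)(I)$.

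As $\sigma(f\cdot w)=\sigma f\cdot\sigma w$, the handicaps that yield the zero map form an invariant subspace of $\C_{k-l}$. It is a proper subspace: choosing $f$ and $I$ with $w=f(I,\cdot)\neq0$ gives $(f\cdot w)(I)=\langle w,w\rangle>0$. By (F4), it is zero.
\end{proof}

\begin{lemma}\label{content}
If the sign representation occurs in $S^\alpha\otimes S^\beta\otimes S^\gamma$, then
\[
c(\alpha)+c(\beta)+c(\gamma)\leq\binom n2.
\]
If equality holds and none of the three partitions is $(n)$, then they are hooks whose legs add up to $n-1$, and the sign representation occurs exactly once.
\end{lemma}

\begin{proof}
By (F2), the tensor product is contained in $M^\alpha\otimes M^\beta\otimes M^\gamma$. A basis of the latter consists of the maps $N\to\ZZ_+^3$ whose three coordinates are distributed as $\alpha$, $\beta$ and $\gamma$. Consider a vector on which $\Pi$ acts by the sign. Its coefficient on a non-injective map is zero, because such a map is fixed by a transposition. Its coefficients on the injective maps with a given image are determined by any one of them. Hence the multiplicity of the sign is at most the number of sets $Y\subset\ZZ_+^3$ of $n$ points with \textit{marginals} $\alpha,\beta,\gamma$. This means that $\alpha_a$ points have first coordinate $a$, and likewise for $\beta$ and $\gamma$.

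Let $Y$ be such a set. Let $q_t$ be the number of unordered pairs of its points that agree in exactly $t$ coordinates, and let $h$ be the sum of all coordinates of all its points. Now $\sum_a\binom{\alpha_a}2$ counts the pairs that agree in the first coordinate, and $\sum_aa\alpha_a$ is the sum of the first coordinates. Thus, $c(\alpha)+c(\beta)+c(\gamma)=q_1+2q_2-h$. As $\binom n2=q_0+q_1+q_2$,
\[
\binom n2-c(\alpha)-c(\beta)-c(\gamma)=q_0+(h-q_2).
\]
A pair counted by $q_2$ consists of a point $p$ and a point obtained by lowering one coordinate of $p$. There are exactly $p_1+p_2+p_3$ points of the latter kind in $\ZZ_+^3$. Hence $q_2\leq h$, with equality if and only if $Y$ is closed under lowering coordinates. This proves the inequality.

Suppose that equality holds and none of the partitions is $(n)$. Then $Y$ is closed under lowering coordinates, $q_0=0$, and each coordinate is positive at some point of $Y$. So $Y$ contains the three unit vectors. If a point of $Y$ had two positive coordinates, say the first two, then $Y$ would contain $(1,1,0)$. This point agrees with $(0,0,1)$ in no coordinate, contradicting $q_0=0$. Therefore, $Y$ consists of the origin and initial segments of the three axes, whose lengths add up to $n-1$. Its marginals are the hooks with these lengths as legs. In particular they determine $Y$, so the multiplicity is one.
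\end{proof}

\begin{lemma}\label{irreducible}
Let $V$ and $W$ be irreducible, with $W$ not trivial, and let $L:V\to W$ be fair. Then at least one of the following is true:

$(a)$ $L$ commutes with $\Pi$.

$(b)$ $V$ is the sign representation.

$(c)$ Up to isomorphism, $V=\C_k$, $W=\C_l$ and $Lf=f\cdot w$, for some $1\leq l<k\leq n-1$ and $w\in\C_{k-l}$.
\end{lemma}

\begin{proof}
Let $V=S^\lambda$ and $W=S^\nu$, with invariant inner products. Let $\mathcal L$ be the space of linear maps $V\to W$, with the trace inner product and the action $T\mapsto\sigma T\sigma^{-1}$. Then $\mathcal L\cong S^\lambda\otimes S^\nu$.

A map $T$ respects a transposition $\tau$ if and only if $(1-\tau)T(1+\tau)=0$. The operator $T\mapsto\frac14(1-\tau)T(1+\tau)$ is an orthogonal projection of $\mathcal L$, and a sum of orthogonal projections annihilates a vector only if each of them does. So the fair maps form the kernel of
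\[
\Delta T=\sum_\tau(1-\tau)T(1+\tau)=\sum_\tau\left(T+T\tau-\tau T-\tau T\tau\right),
\]
where $\tau$ runs over all transpositions. Let $\mathcal L_\mu$ be the sum of the copies of $S^\mu$ in $\mathcal L$. By (F3), $\Delta$ acts on $\mathcal L_\mu$ as the scalar
\[
\binom n2+c(\lambda)-c(\nu)-c(\mu)=\binom n2-c(\lambda')-c(\mu)-c(\nu).
\]
Hence the fair maps form the sum of those $\mathcal L_\mu$ for which this scalar is zero. By (F1), the multiplicity of $S^\mu$ in $\mathcal L$ equals that of the sign in $S^{\lambda'}\otimes S^\mu\otimes S^\nu$.

Suppose that $(a)$ and $(b)$ fail. As $\mathcal L_{(n)}$ consists of the maps that commute with $\Pi$, the scalar is zero for some $\mu\neq(n)$ with $\mathcal L_\mu\neq\{0\}$. Besides, $\lambda'\neq(n)$ and $\nu\neq(n)$. By Lemma \ref{content}, $\lambda'$, $\mu$ and $\nu$ are hooks with positive legs $a$, $b$ and $l$ such that $a+b+l=n-1$, and $\mathcal L_\mu$ is a single copy of $S^\mu$. Then $\lambda$ is the hook with leg $k=n-1-a=b+l$. So $V\cong\C_k$ and $W\cong\C_l$, with $k>l\geq1$.

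As $b=k-l$, the partition $\mu$ is determined by $\lambda$ and $\nu$. As $\lambda\neq\nu$, we have $\mathcal L_{(n)}=\{0\}$. The fair maps therefore form a space of dimension $\binom{n-1}{k-l}$. By Lemma \ref{contraction}, the maps $f\mapsto f\cdot w$ form a subspace of it with the same dimension. This gives $(c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
All the summands in the statement are additive. If $\tau P=P$ for a transposition $\tau$, then parity terms vanish at $P$. Besides, $F(P)$ is fixed by $\tau$ for each index $F$, so handicap terms are fixed by $\tau$, by Lemma \ref{contraction}. Thus the sum satisfies $AD$ and $ETE$.

Conversely, let $R$ satisfy both axioms, and write $R=L\circ\Phi$ as in Lemma \ref{linear}. Decompose $V$ into irreducible representations $V_r$. Decompose $W$ into the space $W_0$ of outcomes fixed by $\Pi$ and non-trivial irreducible representations $W_s$. The component of $R(P)$ in $W_0$ is $\overline{R(P)}$, which is additive and, by the definition of a rule, anonymous. The rest of $R$ is the sum of the maps $L_{sr}\circ\Phi_r$, where $\Phi_r$ is the component of $\Phi$ in $V_r$ and $L_{sr}:V_r\to W_s$ is the corresponding block of $L$. Each block is fair, because inclusions and projections commute with $\Pi$. In cases $(a)$, $(b)$ and $(c)$ of Lemma \ref{irreducible}, the map $L_{sr}\circ\Phi_r$ is, respectively, anonymous, a parity term and a handicap term.
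\end{proof}

For sharing rules, the description can be made unique. For each $k=1,\dots,n-1$, fix an orthonormal basis $B_k$ of $\C_{k-1}$, with $B_1=\{1\}$.

\begin{theorem}\label{sharing}
A sharing rule satisfies additivity and equal treatment of equals if and only if
\begin{equation}\label{formula}
R(P)=U(P)+\sum_{k=1}^{n-1}\ \sum_{w\in B_k}F_w(P)\cdot w,
\end{equation}
where $F_w$ is an index of order $k$ for each $w\in B_k$. The indices are unique: for $i\in N$ and $J\in N^{k-1}$,
\begin{equation}\label{inversion}
F_w(P)(i,J)=\frac1{n!}\binom{n-1}{k-1}\sum_{\sigma\in\Pi}\left(R_{\sigma(i)}(\sigma P)-\frac{E(P)}n\right)w(\sigma J).
\end{equation}
The rule is anonymous if and only if all the indices of order $k\geq2$ are zero.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, each rule of the form (\ref{formula}) satisfies both axioms. Conversely, apply that theorem to $R-U$, with outcome space $\C_1$. The anonymous summand is an index of order $1$. In a handicap term, (F1) and (F4) imply that $G$ is zero unless $l=1$, in which case it is scalar. So the term has the form $F(P)\cdot w$. Now consider a parity term $\varphi(P)u$, and let $f_0$ span $\C_{n-1}$. By Lemma \ref{contraction}, $w\mapsto f_0\cdot w$ is an injective linear map from $\C_{n-2}$ to $\C_1$, and both spaces have dimension $n-1$. So $u=f_0\cdot w$ for some $w$, and the term equals $(\varphi(P)f_0)\cdot w$, where $\varphi f_0$ is an index of order $n-1$. Expanding each handicap in the chosen basis yields (\ref{formula}).

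Fix $P$ and $i$, and let $f_v=F_v(P)(i,\cdot)$ for each basis vector $v$. Then $f_v$ lies in the same space as $v$, and (\ref{formula}) gives
\[
R_{\sigma(i)}(\sigma P)-\frac{E(P)}n=\sum_{k'=1}^{n-1}\ \sum_{v\in B_{k'}}\langle\sigma f_v,v\rangle.
\]
Let $w\in B_k$. The linear map $f\mapsto\frac1{n!}\sum_\sigma\langle\sigma f,v\rangle\,\sigma^{-1}w$ commutes with $\Pi$. By (F1), it is zero if $v\notin B_k$. If $v\in B_k$, it is scalar and has trace $\langle v,w\rangle$, so the scalar is $\langle v,w\rangle/\binom{n-1}{k-1}$. As $(\sigma^{-1}w)(J)=w(\sigma J)$, formula (\ref{inversion}) follows.

If the indices of order $k\geq2$ are zero, then $R=U+F_1$ is anonymous. If $R$ is anonymous, then $R-U$ is an index of order $1$, and uniqueness shows that the other indices are zero.
\end{proof}

\begin{remark}\label{indep}
Neither axiom can be dropped from Theorems \ref{main} and \ref{sharing}. Consider broadcasting problems. The rule that gives everything to team $1$ satisfies $AD$ but not $ETE$. Let $R^1(A)=ES(A)$ if $a_{12}>a_{21}$, and $R^1(A)=U(A)$ otherwise. Then $R^1$ satisfies $ETE$ but not $AD$.
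\end{remark}

\section{Characterizations of anonymity}

We first identify the domains on which the two impartiality axioms coincide. It turns out that sharing money is the hardest case.

\begin{theorem}\label{dichotomy}
For each domain and each endowment, the following are equivalent:

$(1)$ Every sharing rule that satisfies additivity and equal treatment of equals is anonymous.

$(2)$ For every outcome space, every rule that satisfies additivity and equal treatment of equals is anonymous.

$(3)$ The domain has no cyclic index.
\end{theorem}

\begin{proof}
Assume $(3)$. Then all handicap terms are zero. So are all parity terms, because $\varphi f_0$ is an index of order $n-1\geq2$. Theorem \ref{main} gives $(2)$, which clearly implies $(1)$. Finally, if $F$ is a cyclic index of order $k$ and $w\in B_k$, then Theorem \ref{sharing} shows that $U+F\cdot w$ satisfies $AD$ and $ETE$ but not $AN$.
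\end{proof}

On list domains, this condition can be checked one item at a time. A set $T\subset N$ is \textbf{chiral} for an item $\omega$ if each $\sigma\in\Pi$ with $\sigma\omega=\omega$ and $\sigma(T)=T$ restricts to an even permutation of $T$. That is, no symmetry of the item reverses the orientation of $T$.

We also allow for axioms that dictate some payoffs. A \textbf{prescription} consists of an additive and anonymous sharing rule $R^0$ and, for each item $\omega$, a nonempty set $D(\omega)\subset N$ of \textit{free} agents, with $D(\sigma\omega)=\sigma(D(\omega))$. A sharing rule \textit{complies} with it if $R_i(t\one^\omega)=R^0_i(t\one^\omega)$ for all $t\in K$, $\omega\in\Omega$ and $i\notin D(\omega)$. The choice $D\equiv N$ imposes nothing.

\begin{theorem}\label{lists}
Fix a list domain, an endowment and a prescription. Let $\mathcal R$ be the set of sharing rules that comply with the prescription and satisfy additivity and equal treatment of equals.

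$(1)$ All rules in $\mathcal R$ are anonymous if and only if no item has a chiral set of three or more free agents.

$(2)$ Suppose that $\Omega$ is finite and $K=\ZZ_+$. Let $\chi_k$ be the number of $\Pi$-orbits of pairs $(\omega,T)$ such that $T\subset D(\omega)$ is chiral for $\omega$ and $|T|=k$. Let $m_k=\chi_{k+1}-\chi_{k+2}+\chi_{k+3}-\cdots$. Then $\mathcal R$ is an affine space of dimension $\sum_{k=1}^{n-1}m_k\binom{n-1}{k-1}$, and its anonymous members form an affine space of dimension $m_1$.
\end{theorem}

\begin{proof}
Let $R$ satisfy $AD$ and $ETE$. Apply Theorem \ref{sharing} to $R-R^0$, which shares the zero endowment, and write $R=R^0+\sum_k\sum_wF_w\cdot w$. Call an index $F$ \textit{admissible} if each $F(t\one^\omega)$ vanishes on the tuples with an entry outside $D(\omega)$. If all the $F_w$ are admissible, then $R$ complies. Conversely, if $R$ complies and $i\notin D(\omega)$, then $(R-R^0)_{\sigma(i)}(t\one^{\sigma\omega})=0$ for all $\sigma$. By (\ref{inversion}), $F_w(t\one^\omega)(i,\cdot)=0$. As circulations are alternating, each $F_w$ is admissible.

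Let $\Pi_\omega$ be the stabilizer of $\omega$. Let $\C_k(\omega)$ be the space of circulations of order $k$ that are fixed by $\Pi_\omega$ and vanish on the tuples with an entry outside $D(\omega)$, and let $m_k(\omega)$ be its dimension. An admissible index of order $k$ has $F(t\one^\omega)\in\C_k(\omega)$. Conversely, each $f\in\C_k(\omega)$ defines the admissible index
\begin{equation}\label{orbit}
F(P)=\frac1{|\Pi_\omega|}\sum_{\sigma\in\Pi}P(\sigma\omega)\,\sigma f,
\end{equation}
which has $F(\one^\omega)=f$. Every problem is a finite sum of problems $t\one^\omega$. So, by Theorem \ref{sharing}, all rules in $\mathcal R$ are anonymous if and only if $m_k(\omega)=0$ for all $\omega$ and all $k\geq2$.

Let $H$ be the space of zero-sum vectors in $\RR^{D(\omega)}$. Under $\Pi_\omega$, the space $\RR^{D(\omega)}$ is the sum of $H$ and a fixed line. Hence
\[
\Lambda^{k+1}\RR^{D(\omega)}\cong\Lambda^kH\oplus\Lambda^{k+1}H.
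\]
The $\Pi_\omega$-fixed vectors on the right form $\C_k(\omega)\oplus\C_{k+1}(\omega)$. Those on the left are the alternating functions on $D(\omega)^{k+1}$ fixed by $\Pi_\omega$. Such a function vanishes on the orderings of each set that is not chiral, and it can be chosen freely on one ordering of one set from each $\Pi_\omega$-orbit of chiral sets. Let $\chi_{k+1}(\omega)$ be the number of these orbits. Then
\begin{equation}\label{count}
\chi_{k+1}(\omega)=m_k(\omega)+m_{k+1}(\omega)\qquad(1\leq k\leq n-1),
\end{equation}
and $m_n(\omega)=0$. Thus $m_k(\omega)=0$ for all $k\geq2$ if and only if $\chi_k(\omega)=0$ for all $k\geq3$. This proves $(1)$.

If $K=\ZZ_+$, an index is determined by its values at $\one^\omega$ for one item from each orbit, and (\ref{orbit}) shows that these values can be chosen independently. By (\ref{count}), the admissible indices of order $k$ form a space of dimension $m_k$. As $|B_k|=\binom{n-1}{k-1}$, statement $(2)$ follows from Theorem \ref{sharing}.
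\end{proof}

The next corollary applies the test to several standard domains.\footnote{For global games, games with externalities, value functions on networks and multichoice games see, respectively, Gilboa and Lehrer (1991), Thrall and Lucas (1963), Jackson and Wolinsky (1996) and Hsiao and Raghavan (1993).} Its first row recovers the result of Malawski (2020), and Theorem \ref{dichotomy} extends that row to every outcome space.

\begin{corollary}\label{table}
On the following list domains, additivity and equal treatment of equals imply anonymity for sharing rules exactly in the cases shown.
\begin{center}
\begin{tabular}{lll}
Domain & Items & Cases\\ \hline
Cooperative games & Coalitions & All $n$\\
Global games & Partitions of $N$ & $n\leq5$\\
Games with externalities & Embedded coalitions & $n=3$\\
Network games & Undirected graphs on $N$ & $n=3$\\
Broadcasting problems & Ordered pairs & None\\
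Profiles of rankings & Rankings of $N$ & None\\
Multichoice games ($\geq3$ levels) & Profiles of levels & None
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
We use Theorem \ref{lists} with $D\equiv N$. Let $|T|\geq3$. Given a coalition, two members of $T$ are on the same side of it, and their transposition shows that $T$ is not chiral. A partition of at most five agents has at most two block sizes. So either two members of $T$ share a block, or $T$ meets each block at most once and meets two blocks of equal size. In the latter case, an exchange of those blocks induces a transposition of $T$. With three agents, each embedded coalition and each graph is fixed by a transposition.

Conversely, three agents in different orbits of $\Pi_\omega$ form a chiral set. Such agents exist for a partition with block sizes $1$, $2$ and $n-3$, if $n\geq6$. If $n\geq4$, they exist for the coalition $\{1\}$ embedded in $\{\{1\},\{2\},\{3,\dots,n\}\}$, and for the graph with links $12$ and $23$. They also exist for each ordered pair, each ranking, and each profile with three different levels.
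\end{proof}

\begin{example}\label{events}
Let items be events with $d$ participants in distinct roles, where $2\leq d\leq n-1$. Let $K=\ZZ_+$ and $E(P)=\sum_\omega P(\omega)$. A set is chiral if and only if it contains at most one non-participant. Without a prescription, $\chi_k=\binom{d+1}k$ and $m_k=\binom dk$. If non-participants must get nothing, then $\chi_k=\binom dk$ and $m_k=\binom{d-1}k$. By Vandermonde's identity, the families of additive sharing rules have these dimensions:
\[
\begin{tabular}{lcc}
& $AN$ & $ETE$\\
No prescription & $d$ & $\binom{n+d-1}{d-1}$\\[3pt]
Non-participants get nothing & $d-1$ & $\binom{n+d-2}{d-2}$
\end{tabular}
\]
For $d=2$, the second row corresponds to the null team axiom. It explains why either impartiality axiom then characterizes the generalized split rules (Berganti\~nos and Moreno-Ternero, 2022a, 2023b). The coincidence is special to events with two participants: for $d=3$ the dimensions are $2$ and $n+1$.
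\end{example}

We now measure the gap in broadcasting problems. The first statement below is a parametrization by handicaps of the separable rules of Berganti\~nos and Moreno-Ternero (2022b). For $w=0$ it gives the general rules of Berganti\~nos and Moreno-Ternero (2023a).

\begin{corollary}\label{broadcasting}
Consider broadcasting problems.

$(1)$ A sharing rule satisfies additivity and equal treatment of equals if and only if there are $w\in\C_1$ and $x,y,z\in\RR$, with $x+y+nz=1$, such that
\[
R_i(A)=x\sum_ja_{ij}+y\sum_ja_{ji}+z\|A\|+\sum_jF^*(A)(i,j)\,w_j.
\]

$(2)$ Over all such rules with non-negative payoffs, and all $A\neq0$, $\sigma$ and $i$, the maximum of $|R_{\sigma(i)}(\sigma A)-R_i(A)|/\|A\|$ is $\frac n{2n-2}$ if $n\geq4$, and $\frac23$ if $n=3$.
\end{corollary}

\begin{proof}
$(1)$ By Theorem \ref{sharing}, the displayed rules satisfy both axioms. They form an affine space of dimension $n+1$, as the formulas below show. By Example \ref{events} with $d=2$, there are no others.

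$(2)$ In the problem $\one^{(p,q)}$, the host $p$, the visitor $q$ and each other team get, respectively,
\[
x+z+w_p+(n-1)w_q,\qquad y+z-w_q-(n-1)w_p,\qquad z+w_p-w_q.
\]
Order the handicaps as $w_{(1)}\geq\dots\geq w_{(n)}$, and let $\delta=w_{(1)}-w_{(n)}$. Over all $p\neq q$, the expression $w_p+(n-1)w_q$ has maximum $M=(n-1)w_{(1)}+w_{(2)}$ and minimum $m=(n-1)w_{(n)}+w_{(n-1)}$. Let $\eta=M-m$, and note that $\eta\geq2\delta$. A renaming changes the payoff of a role in $\one^{(p,q)}$ by at most $\eta$, and some renaming changes that of the host by exactly $\eta$. By $AD$, the largest ratio for the given rule is $\eta$.

Payoffs are non-negative if and only if $x+z\geq-m$, $y+z\geq M$ and $z\geq\delta$. As $(x+z)+(y+z)+(n-2)z=1$, suitable $x,y,z$ exist if and only if $\eta+(n-2)\delta\leq1$. If $n=3$, then $\eta=2\delta$, so the largest $\eta$ is $\frac23$. If $n\geq4$, then $\eta\leq n\delta$, with equality when $w_{(1)}=w_{(2)}$ and $w_{(n-1)}=w_{(n)}$. So the largest $\eta$ is $\frac n{2n-2}$.
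\end{proof}

There are cyclic indices of every order up to $n-1$, so one might expect that excluding handicaps requires looking at large groups of agents. Groups of three suffice.

\begin{theorem}\label{triangles}
On every domain and for every outcome space, an additive rule is anonymous if and only if it satisfies equal treatment of equals and equal treatment in triangles.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. Write $R=L\circ\Phi$ as in Lemma \ref{linear}. Let $\Gamma$ be the group of permutations of three agents $i,j,k$. Then $L$ respects each element of $\Gamma$. Decompose $V$ and $W$ into irreducible representations of $\Gamma$. Each is trivial, the sign, or the plane on which $\Gamma$ acts as the symmetries of an equilateral triangle. Consider a block of $L$ whose target is not trivial. There are three cases.

\begin{enumerate}
\item The source is trivial. The image is fixed by $\Gamma$, so the block is zero.
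\item The source is the sign. The image is fixed by the cycles of length three, so the block is zero unless the target is also the sign.
\item The source is the plane. It is spanned by vectors fixed by transpositions, so the block is zero if the target is the sign. If the target is the plane, the block maps each of the three axes of reflection into itself, so it is scalar.
\end{enumerate}

In all cases the block commutes with $\Gamma$. Hence, for $\tau=(i\,j)$ and each $P$, the outcome $u=R(\tau P)-\tau R(P)$ is fixed by $\Gamma$. This holds for every $k$, and these groups together generate $\Pi$. So $u=\overline u$, which is zero by the definition of a rule. As transpositions generate $\Pi$, the rule is anonymous.
\end{proof}

\begin{remark}
None of the three conditions in Theorem \ref{triangles} can be dropped. The rule $R^1$ of Remark \ref{indep} satisfies $ETE$ and $ETT$, but not $AN$. In broadcasting problems, $U+F^*\cdot w$ with $w\neq0$ satisfies $AD$ and $ETE$, but not $AN$.

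Finally, let items be rankings, viewed as permutations, with $K=\ZZ_+$ and $E(P)=\sum_\omega P(\omega)$. Let $e(\omega)$ give $1-\frac1n$ to the top agent of $\omega$ and $-\frac1n$ to each other agent. The rule $R^2(P)=U(P)+\sum_\omega P(\omega)\sgn(\omega)e(\omega)$ satisfies $AD$. It commutes with even permutations, so it satisfies $ETT$. It violates $ETE$, and hence $AN$, at $\one^\omega+\one^{\tau\omega}$ when the transposition $\tau$ moves the top agent.
\end{remark}

We close this section by dropping additivity. Let $\Omega$ be any nonempty set of problems on which $\Pi$ acts, and let $r:\Omega\to\RR^N$ be any map whose total payoff does not depend on names. We say that $r$ \textit{treats equals equally ex ante} if $i$ and $j$ have the same expected payoff under each finitely supported lottery over $\Omega$ that is invariant under $(i\,j)$. Ex ante equal treatment in triangles is defined likewise.

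\begin{corollary}\label{exante}
Let $\Omega$ and the total payoff be given as above.

$(1)$ A map $r$ treats equals equally ex ante if and only if it has the form (\ref{formula}), where each $F_w:\Omega\to\C_k$ is only required to commute with $\Pi$.

$(2)$ All such maps are anonymous if and only if no problem in $\Omega$ has a chiral set of three or more agents.

$(3)$ A map $r$ is anonymous if and only if it satisfies both ex ante axioms.
\end{corollary}

\begin{proof}
On the list domain with items $\Omega$ and $K=\RR_+$, let $R(P)=\sum_\omega P(\omega)r(\omega)$. This is an additive sharing rule. It satisfies $AN$ if and only if $r$ is anonymous, and it satisfies $ETE$ or $ETT$ if and only if $r$ satisfies the corresponding ex ante axiom. Each map $\Omega\to\C_k$ that commutes with $\Pi$ extends linearly to an index, and the indices (\ref{orbit}) are of this form. The three statements now follow from Theorems \ref{sharing}, \ref{lists} and \ref{triangles}, respectively.
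\end{proof}

\section{Conclusion}

We have compared anonymity and equal treatment of equals for additive rules, without committing to a particular model.

The difference between the two axioms lies entirely in cyclic patterns. If the domain has no cyclic index, then any characterization that uses additivity and anonymity remains valid with equal treatment of equals, for every outcome space. If it has one, then additive rules can favor names through handicaps, and Theorem \ref{main} lists all the ways of doing so. Equal treatment in triangles excludes them all.

Other axioms may also exclude handicaps in a given model, and Theorem \ref{lists} decides this for the axioms that prescribe payoffs item by item. For further axioms on additive sharing rules, formula (\ref{formula}) reduces the question to one about the indices. Our results do not cover domains that are not closed under relabeling, and they cover non-additive rules only under the ex ante form of equal treatment.

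\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Berganti\~nos, G., Moreno-Ternero, J.D. (2020). Sharing the revenues from broadcasting sport events. \textit{Management Science} 66, 2417--2431.
\item Berganti\~nos, G., Moreno-Ternero, J.D. (2022a). On the axiomatic approach to sharing the revenues from broadcasting sports leagues. \textit{Social Choice and Welfare} 58, 321--347.
\item Berganti\~nos, G., Moreno-Ternero, J.D. (2022b). Separable rules to share the revenues from broadcasting sports leagues. \textit{Economics Letters} 211, 110233.
\item Berganti\~nos, G., Moreno-Ternero, J.D. (2023a). Decentralized revenue sharing from broadcasting sports. \textit{Public Choice} 194, 27--44.
\item Berganti\~nos, G., Moreno-Ternero, J.D. (2023b). Anonymity in sharing the revenues from broadcasting sports leagues. arXiv:2303.17897.
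\item Daugherty, Z., Eustis, A.K., Minton, G., Orrison, M.E. (2009). Voting, the symmetric group, and representation theory. \textit{American Mathematical Monthly} 116, 667--687.
\item Fried, M. (2026). What multichoice values cannot see: The information content of anonymous values for games with graded participation. arXiv:2608.01527.
\item Fulton, W., Harris, J. (1991). \textit{Representation Theory: A First Course}. Springer.
\item Gilboa, I., Lehrer, E. (1991). Global games. \textit{International Journal of Game Theory} 20, 129--147.
\item Hern\'andez-Lamoneda, L., Ju\'arez, R., S\'anchez-S\'anchez, F. (2007). Dissection of solutions in cooperative game theory using representation techniques. \textit{International Journal of Game Theory} 35, 395--426.
\item Hsiao, C.-R., Raghavan, T.E.S. (1993). Shapley value for multichoice cooperative games, I. \textit{Games and Economic Behavior} 5, 240--256.
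\item Ikenmeyer, C., Mulmuley, K.D., Walter, M. (2017). On vanishing of Kronecker coefficients. \textit{Computational Complexity} 26, 949--992.
\item Jackson, M.O., Wolinsky, A. (1996). A strategic model of social and economic networks. \textit{Journal of Economic Theory} 71, 44--74.
\item Kleinberg, N.L., Weiss, J.H. (1985). Equivalent $n$-person games and the null space of the Shapley value. \textit{Mathematics of Operations Research} 10, 233--243.
\item Kostant, B. (1965). Eigenvalues of a Laplacian and commutative Lie subalgebras. \textit{Topology} 3 (Suppl.\ 2), 147--159.
\item Malawski, M. (2020). A note on equal treatment and symmetry of values. In \textit{Transactions on Computational Collective Intelligence XXXV}. Springer.
\item Sagan, B.E. (2001). \textit{The Symmetric Group}, 2nd edition. Springer.
\item Shapley, L.S. (1953). A value for $n$-person games. In \textit{Contributions to the Theory of Games II}, 307--317. Princeton University Press.
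\item Thrall, R.M., Lucas, W.F. (1963). $n$-person games in partition function form. \textit{Naval Research Logistics Quarterly} 10, 281--298.
\item Zwicker, W.S. (1991). The voters' paradox, spin, and the Borda count. \textit{Mathematical Social Sciences} 22, 187--227.
\end{list}

\end{document}
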